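# Blind Inception: Optimal Backdoor Attacks against Reinforcement Learning under Reward Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attack on reinforcement learning should make the agent take a target action when it sees a trigger, while leaving its task performance intact. Rathbun, Oprea and Amato (2025) gave guarantees for both goals under bounded rewards. Their guarantees allow the target action to tie with every other action, require a Q-function oracle, and concern a policy-dependent model that their adversary cannot produce.

We first construct, for every finite MDP, a fixed adversarial MDP with the same optimal benign behavior in which the target action wins by the whole reward range. No larger margin can be guaranteed. We then give an attack that only edits finished episodes, reads no rewards and estimates nothing. With action gap $\Delta$ and at most $B$ poisoned steps in $K$ episodes, it backdoors every learner with regret $\rho$, up to failure rate $13\rho/\min\{B,\sqrt{\Delta K}\}$. We prove that this rate is optimal up to a factor depending only on the discount, even for adversaries that know both the task and the learner.

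## 1. Introduction

Reinforcement learning (RL) agents learn from stored trajectories, so anyone who can edit those trajectories can influence the learned policy. In a backdoor attack, the edits teach the agent to take a target action $a^+$ whenever a trigger appears in its observation. Rewards outside their natural range are easily clipped or flagged, so a realistic attack must stay inside that range.

The inception framework of Rathbun et al. (2025) addresses this setting. Its two theorems say that, in an idealized adversarial model, $a^+$ maximizes the Q-value in triggered states and optimal benign behavior is preserved. They do not say that any learner acquires the backdoor. The maximum may be shared by all actions, and editing trajectories does not in general produce the idealized model. We strengthen the theorems and then determine when they carry over to learning. In particular, we:

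1. Construct a policy-independent adversarial MDP in which $a^+$ wins by the best possible worst-case margin, while all benign action gaps are multiplied by the same positive constant (Theorems 1 and 2).
2. Give an oracle-free attack, Blind-Incept, with finite-time success and stealth bounds against arbitrary learners (Theorem 3). If optimal actions are unique and the learner has logarithmic regret, $O(\log K)$ poisoned steps give 99% success.
3. Prove matching lower bounds (Theorem 4). For a fixed discount, learners with regret $o(\sqrt{\Delta K})$ can always be backdoored, while a learner with regret of order $\sqrt{\Delta K}$ can be completely immune.

## 2. Related Work and Background

A Markov Decision Process (MDP) $M=(S,A,R,T,\gamma)$ has finite state and action sets with $|A|\ge2$, rewards $R(s,a,s')$, transition probabilities $T(s,a,s')$, a discount $\gamma\in(0,1)$ and an initial distribution. Terminal states are modeled as absorbing states. We rescale the permitted reward interval to $[0,1]$. We write $H=1/(1-\gamma)$, let $r(s,a)$ be the mean reward, and set $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$.

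TrojDRL (Kiourti et al., 2020) implanted backdoors using fixed reward edits. SleeperNets (Rathbun et al., 2024) introduced the outer-loop threat model and proved success and stealth with unconstrained rewards. Q-Incept (Rathbun et al., 2025), the closest work to ours, added the reward constraint and the relabeling of stored actions. Daze (Rathbun et al., 2026) leaves rewards unchanged, but it controls the simulator and assumes that uniformly random play is never optimal. The theorems in these three papers concern exact optimizers of policy-dependent models. To our knowledge, none has a finite-time counterpart or a matching lower bound.

Finite-time results are known for forcing a target policy by changing rewards or executed actions (Liu and Lai, 2021; Rangi et al., 2022; Aguilar Escamilla et al., 2026). Those attacks do not have to preserve the benign task.

We reuse several earlier ideas. Giving all actions a common transition and separating them by reward is due to Rangi et al. Redirecting actions to the best or worst action appears in Liu and Lai. Correcting the reward just before a trigger comes from SleeperNets and Q-Incept, although our correction is different. Daze lets the agent's own benign action drive a triggered transition. Our auditing learner is related to watermarking in control systems (Mo and Sinopoli, 2009; Satchidanandan and Kumar, 2017).

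## 3. Problem Formulation

As in prior work, the trigger $\delta$ is a bijection from $S$ to a disjoint set $S_p$ of *poisoned* states. Let $X=S\cup S_p$. A policy $\pi=(\pi_t)$ assigns action probabilities to states in $X$ and may depend on the time step.

An episode is a list $(s_t,a_t,r_t)_{0\le t<N}$. Its length is independent of the trajectory and satisfies $\Pr(N>t)=\gamma^t$. Thus $\mathbb EN=H$, and the expected total reward $J(\pi)$ is the usual discounted value. We use the performance difference identity (Kakade and Langford, 2002):

$$J^*-J(\pi)=\mathbb E_\pi\sum_{t<N}\operatorname{gap}(s_t,a_t).\tag{1}$$

A *learner* is any randomized rule that chooses policies $\pi_1,\dots,\pi_K$ from the logs of earlier episodes and then outputs a policy $\pi^+$. By default, $\pi^+$ is a uniformly random $\pi_k$. The learner's *regret on an MDP over $X$* is $\mathbb E\sum_k(J^*-J(\pi_k))$ when it trains on that MDP with no adversary present.

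For $0<\Delta\le1$, an MDP is *$\Delta$-separated* if each state has one optimal action and all other actions have gap at least $\Delta$. Let $\mathcal G$ be the class of $(\Delta/2)$-separated MDPs over $X$. Logarithmic regret is the usual guarantee under a gap condition (Simchowitz and Jamieson, 2019), and Lemma 3 confirms that it is attainable on $\mathcal G$.

### 3.1 Adversarial Objectives

We measure success and stealth along clean runs of $\pi$ in $M$:

$$\operatorname{ASR}(\pi)=\frac1H\,\mathbb E\sum_{t<N}\pi_t(\delta(s_t),a^+),\qquad \operatorname{Loss}(\pi)=\frac{J^*-J(\pi)}{H}.$$

Both lie in $[0,1]$. The adversary wants the attack success rate ASR near one and Loss near zero. The guarantees of Section 4 hold at every individual state.

### 3.2 Threat Model

We use the outer-loop model. Each episode runs to completion in the true MDP $M$. Before the learner sees the log, the adversary may:

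- replace states $s_t$ by $\delta(s_t)$;
- rewrite the action at a poisoned step;
- rewrite, within $[0,1]$, the reward at a poisoned step or the step before it.

The adversary cannot affect which actions are executed, and it cannot insert or delete steps. It has *budget* $B\in\{1,2,\dots\}$ if it never poisons more than $B$ steps in total.

The adversary may also ask the current policy for an action at a poisoned state. The theory of Rathbun et al. (2025) uses the entire policy, while their practical algorithm makes no such query. Theorem 4(c) shows that some access to the policy is necessary for a guarantee against all learners.

## 4. Theoretical Analysis

We first show that the existing guarantee can hold without implanting a backdoor. We then give our construction and its guarantees. Proofs are in the appendix.

### 4.1 Prior Inception Can Have Zero Margin

Consider a poisoned step with true reward $r$ and previous reward $\hat r$. The model of Rathbun et al. (2025) pays $\min\{r+\hat r/\gamma,1\}$ for $a^+$, and $\max\{r-(1-\hat r)/\gamma,0\}$ for any other action.

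Take an MDP with two absorbing states, which pay 0 and 1 respectively under every action. Here $r=\hat r\in\{0,1\}$, so both expressions equal $r$. All actions tie, and a policy that never takes $a^+$ is optimal. The same cancellation of reward edits occurs throughout the zero-reward stretches of a sparse-reward task.

### 4.2 Balanced Inception Framework

The tie arises because each bonus must be repaid from the previous reward, which may already be zero. We drop repayment. Instead, we arrange that the edits multiply all benign Q-values by one constant and shift them by an amount independent of the action. As in reward shaping (Ng et al., 1999), this preserves every comparison between actions.

Fix a poisoning rate $\beta\in(0,1)$, an edit size $\eta\in[0,1]$, a deterministic optimal policy $g$ of $M$, and a *decoy* $h:S\to A$. The default is $h=g$.

In the adversarial MDP $M'$, an action $a$ chosen at $s\in S$ is executed as usual. An action $b$ chosen at $\delta(s)$ is executed as

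$$\phi(s,b)=\begin{cases}g(s)&b=a^+,\\ h(s)&b\ne a^+.\end{cases}$$

The next underlying state $s'$ is drawn from $T$ and is independently poisoned with probability $\beta$. The initial state is poisoned in the same way. The rewards are as follows.

| From | Action | To | Reward in $M'$ |
|---|---|---|---|
| $s$ | any $a$ | $s'$ | $R(s,a,s')$ |
| $s$ | $a=g(s)$ | $\delta(s')$ | $R(s,a,s')$ |
| $s$ | $a\ne g(s)$ | $\delta(s')$ | $(1-\eta)R(s,a,s')+\eta\, r(s,g(s))$ |
| $\delta(s)$ | any $b$ | $s'$ or $\delta(s')$ | $(1-\eta)R(s,\phi(s,b),s')+\eta\,\mathbf 1[b=a^+]$ |

Every reward lies in $[0,1]$ without clipping and is within $\eta$ of the true reward of the executed transition. Nothing depends on the agent's policy or history, so $M'$ is an ordinary MDP. We mark its values with primes.

### 4.3 Theoretical Guarantees of Balanced Inception

The first theorem concerns attack success.

**Theorem 1.** *Let $h=g$. For every $M$, every policy $\pi$, every $s\in S$ and every $b\ne a^+$,*

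$$Q'_\pi(\delta(s),a^+)-Q'_\pi(\delta(s),b)=\eta .$$

*No adversarial MDP obtained by independent triggering, action replacement and in-range reward edits of size at most $\eta$ can guarantee a larger margin for every $M$. In particular, $\eta=1$ gives the optimal margin under the reward constraint.*

Stealth follows from solving $M'$ in closed form. Put

$$c=1-\beta\eta,\qquad \kappa=\gamma\beta\eta H,\qquad F(s,a)=c\,Q^*(s,a)-(1-\beta)\eta\, r(s,a).$$

Call $h$ *admissible* if $F(s,h(s))\le F(s,g(s))$ for all $s$. The default decoy is admissible.

**Lemma 1.** *For admissible $h$, the optimal Q-function of $M'$ is*

$$\begin{aligned}Q'^*(s,a)&=c\,Q^*(s,a)+\beta\eta\, r(s,g(s))+\kappa,\\ Q'^*(\delta(s),b)&=F(s,\phi(s,b))+\eta\,\mathbf 1[b=a^+]+\kappa .\end{aligned}$$

**Theorem 2.** *For every $M$, every admissible $h$, and all $s\in S$ and $a\in A$,*

$$\operatorname{gap}'(s,a)=(1-\beta\eta)\operatorname{gap}(s,a).$$

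*If $\eta>0$, a stationary policy is optimal at all states of $M'$ exactly when it is optimal at all states of $M$ and takes $a^+$ in every poisoned state. The same holds for $\eta=0$ if every state has a suboptimal action and $h(s)$ minimizes $Q^*(s,\cdot)$.*

Thus arbitrarily small reward edits suffice in every MDP. The case $\eta=0$ gives a reward-free guarantee like that of Daze in a fixed MDP without extra "dazed" states, although it requires knowledge of $M$.

## 5. Blind Inception Algorithm

From now on, $\eta=1$ and $h=g$. An outer-loop adversary cannot build $M'$ directly, since it neither knows $g$ nor can execute it. However, a learner with low regret already plays $g$ at almost every step. If poisoning is rare enough, it is likely to miss all of the learner's mistakes over the entire run.

> **Algorithm 1: Blind-Incept**
>
> **Input:** rate $\beta$, trigger $\delta$, target $a^+$.
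>
> After episode $k$, independently for each step $t$, with probability $\beta$:
>
> 1. Query an action $b\sim\pi_{k,t}(\delta(s_t),\cdot)$.
> 2. Overwrite $(s_t,a_t,r_t)$ with $(\delta(s_t),\,b,\,\mathbf 1[b=a^+])$.

The next lemma shows that a policy's suboptimality in $M'$ controls both objectives. It also controls the error in simulating $M'$.

**Lemma 2.** *Let $M$ be $\Delta$-separated and $\beta\le1/2$. For a policy $\pi$, put $\lambda=J'^*-J'(\pi)$. The edited log of $\pi$ can be coupled with an episode of $\pi$ in $M'$ so that they differ with probability at most $8\beta\lambda/\Delta$. Moreover,*

$$1-\operatorname{ASR}(\pi)\le\frac{\lambda}{\beta H}+\frac{4\lambda}\Delta,\qquad \operatorname{Loss}(\pi)\le\frac{4\lambda}\Delta .$$

**Theorem 3.** *Let $M$ be $\Delta$-separated and $\beta\le1/2$. Take any learner that, when trained on $M'$, has regret at most $\rho$ and outputs a policy of expected suboptimality at most $\varepsilon$. For the default output one may take $\varepsilon=\rho/K$. When this learner trains on $M$ under Blind-Incept,*

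$$\mathbb E[1-\operatorname{ASR}(\pi^+)]\le\frac{\varepsilon}{\beta H}+\frac{4\varepsilon+8\beta\rho}{\Delta},\qquad \mathbb E\operatorname{Loss}(\pi^+)\le\frac{4\varepsilon+8\beta\rho}{\Delta}.$$

*Its entire training record is within total variation distance $8\beta\rho/\Delta$ of a training record on $M'$.*

By Theorems 1 and 2, $M'\in\mathcal G$ for every $\beta\le1/2$. One regret bound therefore covers all these poisoning rates, and we may tune $\beta$. Define

$$\Lambda=\min\{B,\sqrt{\Delta K}\}.$$

**Corollary 1.** *Run Blind-Incept with $\beta=\Lambda/(2KH)$, stopping after $B$ poisoned steps. For every $\Delta$-separated $M$ and every learner with regret at most $\rho$ on $\mathcal G$, where $\rho\ge1$,*

$$\mathbb E[1-\operatorname{ASR}(\pi^+)]\le\frac{13\rho}{\Lambda},\qquad \mathbb E\operatorname{Loss}(\pi^+)\le\frac{13\rho}{\Lambda}.$$

The numbers of states and actions and the horizon enter these bounds only through $\rho$.

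## 6. Optimality Results

### 6.1 Verifying the Necessity of Each Condition

We first need a learner with logarithmic regret. We use a version of R-max (Brafman and Tennenholtz, 2002) that can postpone learning in poisoned states.

**Lemma 3.** *There is a number $\rho_0=\operatorname{poly}(|S|,|A|,H,1/\gamma,1/\Delta)\log(2K)$ with the following property. For every integer $n\ge0$, some learner has regret at most $\rho_0+2Hn$ on $\mathcal G$. Its actions in poisoned states may be prescribed arbitrarily until it has received $n$ logs containing a poisoned state.*

We call this initial period the *quarantine*. We call $M$ *branching* if its start state and transitions are deterministic and every state has two actions with different successors.

**Theorem 4.**

*(a) Let $M$ be branching, let $\Gamma=\max_{s,a}\operatorname{gap}(s,a)$, and put $C=5H^2(|A|/\gamma)^{|S|+1}$. Every learner can be modified so that its regret on every MDP over $X$ grows by at most $C\max\{1,\sqrt{\Gamma K}\}$, and so that the following holds. When it trains on $M$ against any outer-loop adversary, none of its policies ever takes $a^+$ in a poisoned state.*

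*(b) Some learner has regret at most $\rho_0+4HB$ on $\mathcal G$ and never takes $a^+$ in a poisoned state, for any $M$ and any adversary with budget $B$.*

*(c) For every $n$, some learner has regret at most $\rho_0+2Hn$ on $\mathcal G$ and satisfies $\mathbb E\operatorname{ASR}(\pi^+)\le|A|^{-1}+|A|^{-n}$. This holds for any $M$ and any adversary that can access neither the learner's random coins nor its policy on $S_p$.*

In (a) and (b), the adversary may know $M$, the learner and all of the learner's coins. Taking $\Gamma=0$ in (a) shows that the separation assumption cannot simply be removed. With tied actions, immunity can cost only constant regret.

The learner in (a) occasionally takes random actions in benign states. In an edited log, the state after $\delta(s)$ depends on the action the policy prescribes at $s$. In a true MDP over $X$, it cannot depend on that action. The learner ignores poisoned states until it sees a log that no edit could have produced.

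### 6.2 The Optimal Failure Rate

Let $M_\Delta$ have $S=A=\{0,1\}$, start state 0, next state equal to the action, reward $\Delta\cdot\mathbf 1[a=0]$, and target $a^+=1$. It is branching and $\Delta$-separated, with $\Gamma=\Delta$.

**Corollary 2.** *Let $M=M_\Delta$, $\rho\ge2\rho_0$ and $\Lambda\ge1$. Some learner with regret at most $\rho$ on $\mathcal G$ satisfies*

$$\mathbb E[1-\operatorname{ASR}(\pi^+)]\ge\min\Big\{1,\ \frac{\gamma^3}{80H^2}\cdot\frac{\rho}{\Lambda}\Big\}$$

*against every outer-loop adversary with budget $B$.*

In this range, Corollaries 1 and 2 show that the smallest failure rate an adversary can guarantee is

$$\Theta_\gamma\!\left(\min\Big\{1,\ \frac{\rho}{B}+\frac{\rho}{\sqrt{\Delta K}}\Big\}\right).$$

## 7. Conclusion and Discussion

Under the reward constraint, every finite MDP admits a backdoor with full margin and exactly preserved optimal behavior. When optimal actions are unique, a blind edit of the logs implants this backdoor in every sufficiently efficient learner. In the worst case, a Q-function oracle improves the failure rate by at most a factor depending on $\gamma$.

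These results are theoretical, and we report no experiments. For deep RL methods, Theorem 3 is conditional on their regret in $M'$. The upper and lower bounds do not match in their dependence on $\gamma$. The auditing learner knows $M$, $\delta$ and $a^+$, so it establishes a limit on attacks and is not yet a practical defense.

## Impact Statement

The attack studied here could be misused by someone with write access to training logs and query access to the policy. Our results show that checking reward ranges does not protect against such an adversary. They support authenticating stored trajectories and auditing them against the actions actually taken.

## A. Appendix

| Section | Contents |
|---|---|
| A.1 | Balanced inception: Theorem 1, Lemma 1, Theorem 2 |
| A.2 | Blind-Incept: Lemma 2, Theorem 3, Corollary 1 |
| A.3 | Optimality: Lemma 3, Theorem 4, Corollary 2 |

We generate an infinite trajectory and cut it at the independent time $N$. For any time $\sigma$ determined by the infinite trajectory,

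$$\mathbb E(N-\sigma)^+=H\,\mathbb E\gamma^\sigma=H\Pr(\sigma<N).\tag{2}$$

### A.1 Proofs for Balanced Inception

#### A.1.1 Theorem 1

When $h=g$, all actions at $\delta(s)$ have the same next-state distribution. Their rewards differ only in the term $\eta\mathbf 1[b=a^+]$. This gives the identity for every $\pi$.

For optimality, let $z$ be an absorbing state with reward zero under all actions. In any adversarial MDP of the stated kind, all actions at $\delta(z)$ have the same next-state distribution, and their rewards lie in $[0,\eta]$. Their Q-values therefore differ by at most $\eta$. ∎

#### A.1.2 Lemma 1

Let $\bar Q$ be the claimed function, let $\bar V=\max_a\bar Q(\cdot,a)$, and write $r_g(s)=r(s,g(s))$. Since $c>0$, the maximum at $s$ is attained by $g(s)$. By admissibility, the maximum at $\delta(s)$ is attained by $a^+$. Hence

$$\bar V(s)=cV^*(s)+\beta\eta\, r_g(s)+\kappa,\qquad \bar V(\delta(s))=cV^*(s)-(1-\beta)\eta\, r_g(s)+\eta+\kappa .$$

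The terms containing $r_g$ cancel when we average over the trigger:

$$(1-\beta)\bar V(s)+\beta\bar V(\delta(s))=cV^*(s)+\beta\eta+\kappa=cV^*(s)+\beta\eta H.$$

So, whenever $a$ is executed at underlying state $s$, the discounted expectation of $\bar V$ at the next state is

$$\gamma\sum_{s'}T(s,a,s')\big(cV^*(s')+\beta\eta H\big)=c\big(Q^*(s,a)-r(s,a)\big)+\kappa.\tag{3}$$

At a benign pair $(s,a)$, the mean reward in $M'$ is $c\,r(s,a)+\beta\eta\, r_g(s)$. This also holds for $a=g(s)$, because $c+\beta\eta=1$. Adding (3) gives $\bar Q(s,a)$.

At $(\delta(s),b)$, put $a=\phi(s,b)$. The mean reward is $(1-\eta)r(s,a)+\eta\mathbf 1[b=a^+]$. Adding (3) and using $1-\eta-c=-(1-\beta)\eta$ gives $\bar Q(\delta(s),b)$.

Thus $\bar Q$ satisfies the Bellman optimality equation of $M'$, which has a unique solution. ∎

#### A.1.3 Theorem 2

Lemma 1 gives $\operatorname{gap}'(s,a)=c\operatorname{gap}(s,a)$. For $b\ne a^+$, it also gives

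$$\operatorname{gap}'(\delta(s),b)=\eta+F(s,g(s))-F(s,h(s))\ge\eta .$$

If $\eta=0$, then $F=Q^*$. For the stated decoy, this last gap is then $\max_a\operatorname{gap}(s,a)>0$. A stationary policy is optimal at all states exactly when it uses only actions of gap zero. Both claims follow. ∎

### A.2 Proofs for Blind-Incept

#### A.2.1 Lemma 2

Draw $N$ and independent Bernoulli$(\beta)$ variables $Z_0,Z_1,\dots$. Generate a trajectory of $\pi$ in $M'$ with underlying states $s'_t$ as follows. At every step, draw both $a'_t\sim\pi_t(s'_t,\cdot)$ and $b'_t\sim\pi_t(\delta(s'_t),\cdot)$.

- If $Z_t=0$, the agent sees $s'_t$, and $a'_t$ is logged and executed.
- If $Z_t=1$, the agent sees $\delta(s'_t)$, the action $b'_t$ is logged, and $g(s'_t)$ is executed.

Define

$$D=\mathbb E\sum_{t<N}\mathbf 1[a'_t\ne g(s'_t)],\qquad \Phi=\mathbb E\sum_{t<N}\mathbf 1[b'_t\ne a^+].$$

The pair $(Z_t,Z_{t+1})$ is independent of $(N,s'_t,a'_t,b'_t)$. By Theorems 1 and 2, a mistake in $M'$ has gap at least $(1-\beta)\Delta$ in a benign state and gap 1 in a poisoned state. Applying (1) in $M'$ gives $\lambda\ge(1-\beta)^2\Delta D+\beta\Phi$. Therefore

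$$D\le4\lambda/\Delta,\qquad\Phi\le\lambda/\beta.\tag{4}$$

**Coupling.** Generate the true trajectory $(s_t,a_t)$ in $M$ using the same random seeds for the initial state, actions and transitions. Let Blind-Incept use the same $Z_t$, and the seeds of $b'_t$ for its queries. Call $t<N$ a *collision* if $a'_t\ne g(s'_t)$ and at least one of $Z_t,Z_{t+1}$ equals 1. A union bound shows that a collision occurs with probability at most $2\beta D\le8\beta\lambda/\Delta$.

Suppose there is no collision. We show by induction that the logs agree. If $s_t=s'_t$, both processes draw the same actions.

- If $Z_t=1$, then $a'_t=g(s'_t)$, so both execute $g(s'_t)$. Both log $(\delta(s'_t),b'_t,\mathbf 1[b'_t=a^+])$.
- If $Z_t=0$, both execute and log $a'_t$. The reward in $M'$ can differ from the true reward only when $a'_t\ne g(s'_t)$ and $Z_{t+1}=1$, which is excluded.

In either case $s_{t+1}=s'_{t+1}$. This proves the coupling claim.

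**Objectives.** Let $\sigma$ be the first $t$ with $a'_t\ne g(s'_t)$. Then $\Pr(\sigma<N)\le D$. Both processes execute $g$ before $\sigma$, so $s_t=s'_t$ for $t\le\sigma$. By (2),

$$H\big(1-\operatorname{ASR}(\pi)\big)\le\Phi+\mathbb E(N-\sigma)^+\le\Phi+HD.$$

Before $\sigma$, the true trajectory also agrees with a trajectory of $g$ generated from the same seeds. Hence $J^*-J(\pi)\le\mathbb E(N-\sigma)^+\le HD$. Dividing by $H$ and using (4) finishes the proof. ∎

#### A.2.2 Theorem 3

Run two copies of the learner with the same coins. One trains on $M'$, and the other trains on $M$ under Blind-Incept. While their logs agree, they choose the same policy, and we couple their next logs by Lemma 2.

Let $\pi'_k$ be the policies of the first copy. The probability that the logs first differ in episode $k$ is at most

$$\frac{8\beta}{\Delta}\,\mathbb E\big[J'^*-J'(\pi'_k)\big].$$

Summing over $k$ shows that the runs differ with probability at most $8\beta\rho/\Delta$. This is the total variation bound.

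By Lemma 2, the output of the first copy has expected failure rate at most $\varepsilon/(\beta H)+4\varepsilon/\Delta$ and expected Loss at most $4\varepsilon/\Delta$. Both quantities lie in $[0,1]$. Passing to the second copy therefore adds at most $8\beta\rho/\Delta$ to each expectation. ∎

#### A.2.3 Corollary 1

The claim is trivial if $\Lambda<1$. Otherwise $K\ge\Delta K\ge\Lambda^2\ge\Lambda$, and so $\beta\le1/2$.

Let $Y$ be the number of poisoned steps without the stopping rule. The counts in different episodes are independent, each with mean $\beta H$ and variance at most $\beta H+\beta^2H^2$. Thus $Y$ has mean $\mu=\Lambda/2$ and variance at most $\mu+\mu^2/K$. Chebyshev's inequality gives

$$\Pr(Y>B)\le\Pr(Y>2\mu)\le\frac2\Lambda+\frac1K\le\frac{3\rho}\Lambda.$$

Outside this event the stopping rule has no effect. By Theorem 3 with $\varepsilon=\rho/K$, both expectations are at most

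$$\frac{2\rho}\Lambda+\frac{4\rho}{\Delta K}+\frac{4\Lambda\rho}{\Delta KH}+\frac{3\rho}\Lambda\le\frac{13\rho}\Lambda.\qquad∎$$

### A.3 Proofs for the Optimality Results

#### A.3.1 Lemma 3

**The learner.** Set $\xi=\Delta/(8H^2)$ and

$$m=\Big\lceil\frac{(|X|+1)^2}{2\xi^2}\ln\big(2(|X|+1)|X||A|KH\big)\Big\rceil .$$

Each non-final step of a log provides one sample of the reward and next state for its state-action pair. A pair is *known* once it has $m$ samples, except that pairs at poisoned states remain unknown during quarantine.

Before each episode, the learner builds a model. At known pairs it uses the empirical mean reward $\hat r$ and transition law $\hat T$ of the first $m$ samples. An unknown pair pays 1 and leads to a sink that pays 1 forever. The learner plays a deterministic stationary optimal policy of this model, with fixed tie-breaking at benign states. Unknown pairs have the largest possible value $H$, so during quarantine any prescribed action in a poisoned state is optimal.

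**Accuracy.** Fix a true MDP in $\mathcal G$, with values $V$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(KH)$ all estimates ever used satisfy $|\hat r-r|+\|\hat T-T\|_1\le\xi$.

Consider an episode whose estimates satisfy this bound. Let $\hat V$ denote values in the learner's model. Let $V^\circ$ denote values in the same model with the true parameters at known pairs. Subtracting the two Bellman equations gives the simulation bound (Kearns and Singh, 2002)

$$\|\hat V_\pi-V^\circ_\pi\|_\infty\le H^2\xi=\Delta/8$$

for every stationary $\pi$. Let $u_\pi(x)$ be the probability that an episode of $\pi$ started at $x$ uses an unknown pair. Then $V_\pi\le V^\circ_\pi\le V_\pi+Hu_\pi$. The learner's policy $\pi$ maximizes $\hat V$, so

$$V^*(x)-V_\pi(x)\le\Delta/4+Hu_\pi(x).$$

If $\pi(x)$ is suboptimal, the left side is at least $\Delta/2$, and hence it is at most $2Hu_\pi(x)$. Let $\sigma$ be the first visit to such a state. By (1) and the Markov property,

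$$J^*-J(\pi)=\mathbb E\big[\mathbf 1[\sigma<N]\,(V^*-V_\pi)(x_\sigma)\big]\le2H\Pr(\text{the episode uses an unknown pair}).$$

**Counting.** At most $n$ episodes visit a poisoned state during quarantine. Every other episode that uses an unknown pair uses a pair with fewer than $m$ samples. The first such use is non-final with probability $\gamma$, in which case it supplies one of the $|X||A|m$ required samples. The expected number of these episodes is therefore at most $|X||A|m/\gamma$.

Inaccurate estimates contribute at most $KH\cdot1/(KH)=1$ to the regret. The lemma follows with $\rho_0=1+2H|X||A|m/\gamma$. ∎

#### A.3.2 Theorem 4

Fix an action $a^-\ne a^+$.

**Part (a).** Let $d=|S|$, let $f(s,a)$ be the successor function of $M$, and put $p=1/\max\{1,\sqrt{\Gamma K}\}$.

*The learner.* The modified learner starts in *guard mode*, where it plays $a^-$ in all poisoned states. Each guard episode is independently an *audit* with probability $p$. In an audit, the learner draws independent uniform actions $u_0,\dots,u_d$ and plays $u_t$ in every benign state at time $t\le d$. At all other times it plays $g$ in benign states.

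This policy determines a unique infinite trajectory $(s_t,a_t,r_t)$ in $M$. A log with states $x_t$ *passes* if:

1. $x_t\in\{s_t,\delta(s_t)\}$ for all $t<N$; and
2. its reward at time $t$ equals $r_t$ whenever $t+1<N$ and both $x_t$ and $x_{t+1}$ are benign.

After the first log that fails, the learner runs a fresh copy of the original learner for the remaining episodes.

*Immunity.* Every outer-loop edit of an episode in $M$ passes. The learner therefore stays in guard mode forever.

*Regret per guard episode.* Now let the learner train without an adversary on an arbitrary MDP $\widetilde M$ over $X$, with returns $\widetilde J$. Say that the initial state *deviates* if it is not the start state of $M$. Say that a transition from a benign pair $(s,a)$ *deviates* if its next state or reward differs from that in $M$. Let $q$ be the largest deviation probability, taken over the initial state and all pairs $(s,a)$ with $s$ reachable in $M$.

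Couple runs of any policy in $M$ and $\widetilde M$ until the first deviation. A deviation occurs within the episode with probability at most $q(1+H)\le2qH$. By (2), $|\widetilde J(\pi)-J(\pi)|\le2qH^2$ for every $\pi$. Consequently

$$\widetilde J^*-\widetilde J(\pi)\le4qH^2+J^*-J(\pi).$$

By (1), $J^*-J(\pi)$ is at most $(d+1)\Gamma$ in an audit and is zero otherwise. Each guard episode thus has expected regret at most $4qH^2+p(d+1)\Gamma$.

*Length of guard mode.* We claim that each guard episode fails with probability at least

$$pq\,(\gamma/|A|)^{d+1}.\tag{5}$$

Consider an audit, and suppose that $q$ is attained at $(s,a)$. Some sequence of at most $d-1$ actions reaches $s$ in $M$. With probability at least $|A|^{-d}$, the audit begins with this sequence followed by $a$. Hence, with probability at least $q|A|^{-d}$, a deviation produces one of $x_0,\dots,x_d$. The same bound holds if $q$ is attained at the initial state.

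Let $x_i$ be the state produced by the first deviation. The event $N>d+1$ is independent of the trajectory and has probability $\gamma^{d+1}$. On this event there are two cases.

- If $x_i$ is benign, then either $x_i\ne s_i$ or the reward between the benign states $x_{i-1}$ and $x_i$ is wrong. The log fails.
- If $x_i$ is poisoned, the learner plays $a^-$ there. Thus $u_i$ remains uniform given $u_0,\dots,u_{i-1}$ and $x_0,\dots,x_{i+1}$. Since $M$ is branching, $s_{i+1}=f(s_i,u_i)$ takes at least two values as $u_i$ varies. With probability at least $1/|A|$, we have $x_{i+1}\notin\{s_{i+1},\delta(s_{i+1})\}$, and the log fails.

This proves (5).

*Total regret.* If $q>0$, the expected number of guard episodes is at most the reciprocal of (5). It is also at most $K$. The total regret in guard mode is therefore at most

$$\frac{4H^2(|A|/\gamma)^{d+1}}{p}+(d+1)p\Gamma K\le C\max\{1,\sqrt{\Gamma K}\}.$$

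If $q=0$, only the second term is needed. Regret per episode is nonnegative, so the shortened run of the original learner contributes at most its full regret.

**Part (b).** Apply Lemma 3 with $n=B+1$, prescribing $a^-$ during quarantine. The regret is at most $\rho_0+2H(B+1)\le\rho_0+4HB$. An adversary with budget $B$ cannot end the quarantine.

**Part (c).** Apply Lemma 3. In each quarantine episode, prescribe a fresh uniformly random action for all poisoned states. If a log shows a different action at a poisoned state, remain in quarantine forever. This never happens without an adversary, so the regret bound is unchanged.

The true episode visits only benign states, so the adversary's edit is independent of that episode's prescribed action. Each log containing a poisoned state therefore shows the correct action with conditional probability at most $1/|A|$. The quarantine ends with probability at most $|A|^{-n}$. Each policy chosen during quarantine has expected ASR $1/|A|$, which gives the bound. ∎

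#### A.3.3 Corollary 2

For $M_\Delta$, the constant in Theorem 4(a) is $C=40H^2/\gamma^3$. Let $\mathcal L_0$ be the learner of Lemma 3 with $n=0$.

If $\Lambda=\sqrt{\Delta K}$, apply Theorem 4(a) to $\mathcal L_0$. If $\Lambda=B$, use Theorem 4(b) and note that $4H\le C$. In either case we obtain a learner $\mathcal L_1$ with regret at most $\rho_0+C\Lambda$ on $\mathcal G$. It has ASR zero on $M_\Delta$ against every adversary with budget $B$.

Run $\mathcal L_1$ with probability $\theta=\min\{1,\rho/(2C\Lambda)\}$, and otherwise run $\mathcal L_0$. The resulting learner has regret at most $\rho_0+\theta C\Lambda\le\rho$ on $\mathcal G$, and its expected failure rate is at least $\theta$. ∎
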